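# The Critical Number of Trajectories for Policy Evaluation by Approximate λ-Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many trajectories must be simulated per iteration in the approximate λ-policy iteration method of Bertsekas and Ioffe, when the policy is fixed and the architecture is linear. We assume that trajectories terminate within $N$ stages, that the Gram matrix of each is at most $\kappa$ times its mean, and that the number of features and the worst conditioning of the least squares fit are subexponential in $N$. For fixed $\lambda<1$ and $\kappa>1$, we show that the worst-case critical number is asymptotic to

$$\frac{1-\lambda}{1+\lambda}\,\frac{N}{\pi}\,\sqrt{\kappa(\kappa-1)}.$$

Above this number, the method is stable for all stepsizes in $(0,1]$, and it converges with probability 1 under the usual diminishing stepsizes. Below it, there are problems on which the method diverges with probability 1, from an open set of initial weights and for every nonsummable stepsize sequence, although the sampling is on-policy and every fit is well conditioned. We also give a discounted counterpart.

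## 1. INTRODUCTION

We consider the evaluation of a fixed policy in a stochastic shortest path problem with states $1,\ldots,n$ and a termination state $0$. A *trajectory* $(i_0,\ldots,i_L)$ starts at a state drawn from a fixed distribution, follows the policy, and ends at $i_L=0$. The cost-to-go is approximated by $\phi(i)'r$, where $\phi(i)\in\Re^K$ is a feature vector with $\phi(0)=0$. A prime denotes transposition, and $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm.

The approximate λ-policy iteration method [BeI96, Section 3] uses a parameter $\lambda\in[0,1)$. Given $r_t$, it simulates a new batch of $M$ independent trajectories and computes

$$\hat r_t\in\arg\min_r\sum_{m=1}^M\sum_{k=0}^{L_m-1}\Big(\phi(i_{m,k})'(r-r_t)-\sum_{s=k}^{L_m-1}\lambda^{s-k}d_t(i_{m,s},i_{m,s+1})\Big)^2, \tag{1.1}$$

where $d_t(i,j)=g(i,j)+\phi(j)'r_t-\phi(i)'r_t$ is the temporal difference and $g(i,j)$ is the transition cost. If there are several minimizers, we take the one closest to $r_t$. The method then sets

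$$r_{t+1}=r_t+\gamma_t(\hat r_t-r_t), \tag{1.2}$$

where the stepsizes $\gamma_t\in(0,1]$ are deterministic. The tetris experiments of [BeI96] used $\gamma_t=1$ with about 100 games per batch, and diminishing stepsizes with about 5 games per batch.

It is convenient to use matrices. Suppose that $L\le N$ always. To a trajectory we associate the $N\times K$ matrix $\Phi$ with rows $\phi(i_0)',\ldots,\phi(i_{L-1})'$, and the vector $g\in\Re^N$ of its transition costs, both padded with zeros. Let $S$ be the shift on $\Re^N$, $Sx=(x_2,\ldots,x_N,0)$, and let

$$D=(I-\lambda S)^{-1}(I-S),\qquad P=I-D=(1-\lambda)\sum_{k\ge0}\lambda^kS^{k+1},\qquad \bar g=(I-\lambda S)^{-1}g.$$

The inner sums in Eq. (1.1) are the components of $\bar g-D\Phi r_t$. Define

$$B=E[\Phi'\Phi],\qquad A=E[\Phi'D\Phi],\qquad h=E[\Phi'\bar g],$$

and let $\hat B_t,\hat A_t,\hat h_t$ be the corresponding averages over the $t$th batch. With $+$ denoting the pseudoinverse, the method is

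$$r_{t+1}=(I-\gamma_tF_t)r_t+\gamma_t\hat B_t^+\hat h_t,\qquad F_t=\hat B_t^+\hat A_t. \tag{1.3}$$

We drop the index $t$ when referring to a generic batch. The vector $r^\infty=A^{-1}h$ is the limit of the TD(λ) method [Sut88], [BeT96].

**Assumption 1:** Every trajectory terminates within $N$ stages, and $B$ is positive definite. The scalars $\kappa\ge1$ and $\chi\ge1$ are such that, with probability 1,

$$\Phi'\Phi\preceq\kappa B,\qquad \|B^{1/2}\hat B^+B^{1/2}\|\le\chi.$$

There are finitely many trajectories, so $\kappa$ and $\chi$ always exist. The first measures how unrepresentative one trajectory can be. The second measures the conditioning of the worst batch of size $M$, and it will enter only through its logarithm. We write

$$\nu=\frac{1-\lambda}{1+\lambda},\qquad c=\frac12\sqrt{\kappa(\kappa-1)},\qquad \tau=\frac{2\nu N}{\pi}+3. \tag{1.4}$$

In this paper we ask how large $M$ must be. Bertsekas and Ioffe observed that their iteration had no convergence theory, even for a fixed policy. Convergence was later proved for the closely related LSPE(λ) method [NeB03], [BBN04], [YuB09] (see the review [Ber12]). That method accumulates all past samples, so its Gram matrix converges and no batch size is involved. In Eq. (1.3) the Gram matrix remains random, and it is correlated with $\hat A_t$.

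We show that in the worst case the answer is asymptotically $c\tau$, provided $\log(K\chi)=o(N)$. The answer is the same for the unit stepsize and for diminishing stepsizes. Thus longer trajectories, which supply more data, call for *more* trajectories per iteration. The mechanism is as follows. An error that varies slowly along the trajectory is damped at a relative rate of order $N^{-2}$, while its temporal differences have relative size of order $N^{-1}$. A least squares fit has a bias of order $1/M$ times its residual, and this bias can overcome the damping when $M$ is of order $N$ or less.

The classical divergence examples for linear architectures use a sampling distribution that does not match the policy [Bai95], [TsV97], and error amplification in fitted Q-iteration has been analyzed in the same off-policy setting [WWS21]. Our examples have no such mismatch. Finite-sample bounds for fitted value iteration with fresh samples are given in [MuS08], where the approximating functions are uniformly bounded, so that stability is not at issue. For unconstrained linear fits, the closest work that we know is [PKB22]. It treats $\lambda=0$ with one reused sample of transitions, and it controls the norm of the sampling error in the iteration matrix. In our setting, comparing a sampling error of order $M^{-1/2}$ with a margin of order $N^{-2}$ would call for $M$ of order $N^4$. To our knowledge, neither the correct order nor the constant has been determined before.

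## 2. LEAST SQUARES FITS ON A FINITE BATCH

We first quantify the damping provided by temporal differences.

**Proposition 1:** For $v\in\Re^N$, let $x=(I-\lambda S)^{-1}v$, $d=Dv$, and $\ell=\|x\|^2-\|Sx\|^2$.

(a) We have $v=(1-\lambda)x+\lambda d$, and

$$2v'Dv=(1+\lambda)(\|d\|^2+\nu\ell),\qquad \|v\|^2-\|Pv\|^2=\lambda\|d\|^2+(1-\lambda)\ell. \tag{2.1}$$

In particular, $\|P\|\le1$ and $\|D\|\le2$.

(b) With $\rho=4(1+\lambda)^{-2}\tau^{-2}$, we have

$$2v'Dv\ge(1+\lambda)\rho\|v\|^2,\qquad \|v\|^2-\|Pv\|^2\ge\lambda\rho\|v\|^2. \tag{2.2}$$

In particular, under Assumption 1, $A+A'$ is positive definite.

**Proof:** (a) Since $d=x-Sx$ and $v=x-\lambda Sx$, we have $v=(1-\lambda)x+\lambda d$ and $2x'd=\|d\|^2+\ell$. These give the first identity. The second follows from $Pv=v-d$.

(b) Here $\ell=x_1^2$. Let $m=\lceil1/\nu\rceil$. Extend $x$ by setting $x_{N+1}=0$ and $x_{1-j}=(1-j/m)x_1$ for $j=1,\ldots,m$. The extended sequence has $N+m$ increments and vanishes at both ends. The sum of its squared increments is $\|d\|^2+x_1^2/m$, which is at most $R^2=\|d\|^2+\nu\ell$. The formula for the least eigenvalue of the second difference matrix therefore gives

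$$R\ge2\sin(\psi)\|x\|,\qquad \psi=\frac{\pi}{2(N+m)}.$$

Using $\|d\|\le R$, $1/\sin\psi\le1+1/\psi$, and $\nu m\le2$, we obtain

$$\frac{2\|v\|}{1+\lambda}\le\Big(\frac{\nu}{\sin\psi}+1-\nu\Big)R\le\Big(\frac{2\nu(N+m)}{\pi}+1\Big)R\le\tau R.$$

Thus $R^2\ge\rho\|v\|^2$. The result follows from Eq. (2.1), since $1-\lambda\ge\lambda\nu$. **Q.E.D.**

From now until the end of Section 3, except in Prop. 3, we use the coordinates $B^{1/2}r$, so that $B=I$. In these coordinates $\hat B^+$ is replaced by a matrix $W$ such that $\|W\|\le\chi$, and $W=\hat B^{-1}$ whenever $\hat B$ is invertible.

For $\epsilon\in(0,1)$, let $\Omega$ be the event $\|\hat B-I\|\le\epsilon$, and let $p=1-\mathrm P(\Omega)$. The matrix Chernoff inequality [Tro12, Theorem 1.1], applied to the average of $M$ independent matrices that have mean $I$ and lie between $0$ and $\kappa I$, gives

$$p\le2K\exp\big(-\epsilon^2M/(3\kappa)\big). \tag{2.3}$$

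The following proposition bounds the bias of a fit. The expansion of the inverse and the centering used in its proof are standard in regression theory (see e.g., [CKR23, Section 3.1]). What we need is the constant $c$, for samples that are entire trajectories.

**Proposition 2:** Let Assumption 1 hold with $B=I$. Let $e\in\Re^N$ be a function of the trajectory with $E[\Phi'e]=0$, let $\sigma^2=E\|e\|^2$, and let $\hat a$ be the batch average of $\Phi'e$. Let $\xi$ be a function of the batch that equals $\hat B^{-1}\hat a$ on $\Omega$. If $\|\xi\|\le R$ and $\|\Phi'e\|\le R$ with probability 1, then

$$\|E\xi\|\le\frac{1+\epsilon}{1-\epsilon}\,\frac{c\,\sigma}{M}+3\kappa pR,\qquad E\|\xi\|^2\le\frac{\kappa\sigma^2}{(1-\epsilon)^2M}+pR^2.$$

**Proof:** Let $Q=\Phi'\Phi$ and $\Delta=\hat B-I$. By independence,

$$E[\Delta^2]=\frac{E[Q^2]-I}{M}\preceq\frac{\kappa-1}{M}I,\qquad E\|\hat a\|^2\le\frac{\kappa\sigma^2}{M}. \tag{2.4}$$

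The bound on $E\|\xi\|^2$ follows at once.

For the mean, let $u=(\kappa+1)/2$. Independence and $E[\Phi'e]=0$ give

$$E[(I-\Delta)\hat a]=-\frac1M E[(Q-uI)\Phi'e].$$

We have the polynomial identity

$$x(x-u)^2=\Big(x-\frac12\Big)^2(x-\kappa)+\frac{\kappa(\kappa-2)}4\,x+\frac\kappa4. \tag{2.5}$$

Since $Q\preceq\kappa I$ and $E[Q]=I$, it implies that $E[Q(Q-uI)^2]\preceq c^2I$. Hence, for any unit vector $y$,

$$\big|E[y'(Q-uI)\Phi'e]\big|\le\big(E\|\Phi(Q-uI)y\|^2\big)^{1/2}\sigma\le c\sigma.$$

It remains to bound the mean of $\xi-(I-\Delta)\hat a$. On $\Omega$ this vector equals $\Delta^2\hat B^{-1}\hat a$, and

$$|y'\Delta^2\hat B^{-1}\hat a|\le\frac{\epsilon}{1-\epsilon}\|\Delta y\|\,\|\hat a\|.$$

By Eq. (2.4), $E[\|\Delta y\|\,\|\hat a\|]\le2c\sigma/M$. Outside $\Omega$ the vector has norm at most $R+\|2I-\hat B\|R\le3\kappa R$. Adding the three contributions proves the result. **Q.E.D.**

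Before using these estimates, we show that no batch size works for all problems if $\chi$ is unrestricted.

**Proposition 3:** For every $M\ge1$ and $\lambda\in[0,1)$, there is a problem with four nontermination states, zero costs, $N=K=\kappa=2$, and $\chi=O(4^M/\nu^2)$, with the following property. If $r_0(1)\ne0$ and $\sum_t\gamma_t=\infty$, then $\|Er_t\|\to\infty$. If in addition $\sum_t\gamma_t^2<\infty$, then $\|r_t\|\to\infty$ with positive probability.

**Proof:** Let $\epsilon=\nu2^{-M}$. There are two equally likely trajectories, labeled $+$ and $-$. Each visits a state with features $(1,\pm(1-\epsilon))$, then a state with features $(1,\pm(1+\epsilon))$, and then terminates. If $s$ is the average of the signs in the batch, then

$$\hat B=2\begin{pmatrix}1&s\\ s&1+\epsilon^2\end{pmatrix},\qquad \hat A\begin{pmatrix}1\\0\end{pmatrix}=\begin{pmatrix}1+\lambda\\ s\big(1+\lambda+(1-\lambda)\epsilon\big)\end{pmatrix}.$$

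Thus we may take $\kappa=2$ and $\chi=O(\epsilon^{-2})$, and

$$F_{11}=\frac{1+\lambda}2-\frac{1-\lambda}2\,\frac{\epsilon s^2}{1+\epsilon^2-s^2}.$$

Since $s^2=1$ with probability $2^{1-M}$, we have $E[F_{11}]=-a$ with $a\ge(1+\lambda)/2$. Reversing all signs shows that $E[F]$ is diagonal. Its second diagonal entry is positive, because $F$ is similar to $\hat B^{-1/2}\hat A\hat B^{-1/2}$, whose trace is nonnegative by Eq. (2.1).

Let $\Pi_t=\prod_{k<t}(1+a\gamma_k)$. Then $\Pi_t\to\infty$, and $r_t(1)/\Pi_t$ is a martingale with nonzero mean. This proves the first assertion. For some constant $C$ we also have

$$E\|r_{t+1}\|^2\le(1+a\gamma_t)^2(1+C\gamma_t^2)\,E\|r_t\|^2.$$

If $\sum_t\gamma_t^2<\infty$, the martingale is therefore bounded in mean square, and its limit is nonzero with positive probability. **Q.E.D.**

## 3. CONVERGENCE ABOVE THE CRITICAL NUMBER

The following proposition gives our sufficient condition. By Prop. 3, the term $\log\chi$ cannot be omitted from it.

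**Proposition 4:** Let Assumption 1 hold, let $\eta\in(0,1]$, and suppose that

$$M\ge(1+\eta)\,c\tau,\qquad M\ge\frac{400\kappa}{\eta^2}\log\frac{100K\kappa\chi\tau}{\eta}. \tag{3.1}$$

Then there is a vector $r^M$, independent of $r_0$ and of the stepsizes, such that:

(a) The sequence $E\|r_t\|^2$ is bounded. If $\sum_t\gamma_t=\infty$, then $Er_t\to r^M$.

(b) If $\gamma_t$ is constant, in particular if $\gamma_t=1$, then $r_t$ converges in distribution to a limit that has mean $r^M$ and does not depend on $r_0$.

(c) If $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, then $r_t\to r^M$ with probability 1.

(d) If $\bar e$ is the maximum of $\|\bar g-D\Phi r^\infty\|$ over all trajectories, then

$$\|B^{1/2}(r^M-r^\infty)\|\le\frac{32\tau^2}{\eta}\Big(\frac\kappa M+6K\kappa^2\chi e^{-\eta^2M/(192\kappa)}\Big)\bar e.$$

**Proof:** We first treat the case of zero costs and unit stepsize, $r_{t+1}=(I-F_t)r_t$, and we show that

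$$\sum_{t=0}^\infty E\|r_t\|^2\le C\|r_0\|^2,\qquad C=\frac{16\tau^2}{\eta}. \tag{3.2}$$

The norm need not decrease at each iteration, so we work with sums over iterations.

Let $G=I-A=E[\Phi'P\Phi]$. For a given $r$, the residual $e=P\Phi r-\Phi Gr$ satisfies $E[\Phi'e]=0$ and

$$\sigma(r)^2=E\|e\|^2=E\|P\Phi r\|^2-\|Gr\|^2. \tag{3.3}$$

In particular, $\|G\|\le1$. The error $\xi=(I-F)r-Gr$ satisfies the hypotheses of Prop. 2 with $R=4\kappa\chi\|r\|$. Taking $\epsilon=\eta/8$, we obtain

$$\|E\xi\|\le\beta\sigma(r)+\epsilon_2\|r\|,\qquad E\|\xi\|^2\le\epsilon_1\sigma(r)^2+\epsilon_2\|r\|^2, \tag{3.4}$$

where

$$\beta=\frac{1+\epsilon}{1-\epsilon}\,\frac cM,\qquad \epsilon_1=\frac{\kappa}{(1-\epsilon)^2M},\qquad \epsilon_2=16\kappa^2\chi^2p.$$

The first condition in Eq. (3.1) gives $\beta\tau\le(1+2\eta/7)/(1+\eta)\le1-5\eta/14$. The second, together with Eq. (2.3), gives $2\epsilon_1\le\eta/20$ and $8\epsilon_2\tau^2\le\eta/20$. Hence

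$$\beta\tau+2\epsilon_1+8\epsilon_2\tau^2\le1-\eta/4. \tag{3.5}$$

Write $r_{t+1}=Gr_t+\xi_t$ and $m_t=E\|r_t\|^2$. Fix $T\ge1$. With all sums taken over $0\le t<T$, define the nonnegative quantities

$$V=\sum m_t,\qquad Y=\sum\big(m_t-E\|Gr_t\|^2\big),\qquad Z=\sum E[\sigma(r_t)^2],\qquad \Xi=\sum E\|\xi_t\|^2,$$

and let $U=Y+\Xi+m_0+m_T$. By expanding $\|Gr_t+\xi_t\|^2$ and summing, we have

$$U=2m_0+2\sum E[(Gr_t)'\xi_t]+2\Xi.$$

We apply Eq. (3.4) conditionally on $r_t$, and then the Cauchy–Schwarz inequality, to obtain

$$U\le2m_0+2\beta\sqrt{VZ}+2\epsilon_1Z+4\epsilon_2V. \tag{3.6}$$

We claim that

$$Z\le U,\qquad V\le2\tau^2U,\qquad 2\sqrt{VZ}\le\tau U. \tag{3.7}$$

Let $\Phi$ correspond to one more trajectory, independent of all the batches, and let $v_t=\Phi r_t$. Then $E\|v_t\|^2=m_t$. By Eqs. (3.3) and (2.2),

$$Y=Z+\sum E\big[\|v_t\|^2-\|Pv_t\|^2\big]\ge Z+\lambda\rho V. \tag{3.8}$$

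Let $\bar v\in\Re^N$ have components $\bar v(k)=\big(\sum_{t=0}^TE[v_t(k)^2]\big)^{1/2}$. The entries of $P$ are nonnegative, so the Cauchy–Schwarz inequality and Eq. (2.2) give

$$2\sum E[v_{t+1}'Pv_t]\le2\bar v'P\bar v\le\big(2-(1+\lambda)\rho\big)(V+m_T).$$

On the other hand,

$$2E[v_{t+1}'Pv_t]=2E[r_{t+1}'Gr_t]=m_{t+1}+E\|Gr_t\|^2-E\|\xi_t\|^2,$$

and the sum of these terms is $2V+m_T-m_0-Y-\Xi$. It follows that

$$(1+\lambda)\rho V\le U. \tag{3.9}$$

Equations (3.8) and (3.9) imply the first two inequalities in Eq. (3.7). For the third, let $z=\rho V$. Then $z\le U/(1+\lambda)$ and $Z\le U-\lambda z$. The function $z(U-\lambda z)$ is nondecreasing on $[0,U/(1+\lambda)]$, so $\rho VZ\le U^2/(1+\lambda)^2$. By the definition of $\rho$, this is the third inequality.

Combining Eqs. (3.5)-(3.7), we obtain $U\le8m_0/\eta$, and hence $V\le Cm_0$. Letting $T\to\infty$ proves Eq. (3.2).

We now allow general costs and stepsizes. Let $\|r_0\|_*^2$ be the left-hand side of Eq. (3.2). This defines a norm that comes from an inner product, and

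$$\|r\|^2\le\|r\|_*^2\le C\|r\|^2,\qquad E\|(I-F)r\|_*^2=\|r\|_*^2-\|r\|^2.$$

By convexity, for all $\gamma\in(0,1]$,

$$E\|(I-\gamma F)r\|_*^2\le\|r\|_*^2-\gamma\|r\|^2\le(1-\gamma/C)\|r\|_*^2. \tag{3.10}$$

By Jensen's inequality, the same bounds hold with $\bar F=E[F]$ in place of $F$. Thus $\bar F$ is invertible, and we define $r^M=\bar F^{-1}E[W\hat h]$. The error $z_t=r_t-r^M$ satisfies

$$z_{t+1}=(I-\gamma_tF_t)z_t+\gamma_tn_t,$$

where the pairs $(F_t,n_t)$ are bounded, independent, and identically distributed, with $En_t=0$. In the expansion of $\|z_{t+1}\|_*^2$, the cross term has conditional mean $O(\gamma_t^2\|z_t\|_*)$. Hence, for some constant $C_1$,

$$E\big[\|z_{t+1}\|_*^2\mid r_0,\ldots,r_t\big]\le\Big(1-\frac{\gamma_t}{2C}\Big)\|z_t\|_*^2+C_1\gamma_t^2. \tag{3.11}$$

(a) Boundedness follows from Eq. (3.11). The mean converges because $Ez_{t+1}=(I-\gamma_t\bar F)Ez_t$.

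(b) Reversing the order of the batches shows that $z_t$ has the same distribution as

$$(I-\gamma F_0)\cdots(I-\gamma F_{t-1})z_0+\gamma\sum_{k<t}(I-\gamma F_0)\cdots(I-\gamma F_{k-1})n_k.$$

By Eq. (3.10), the first term and the terms of the series decay geometrically in mean square. The expression therefore converges in mean square, to a limit with mean zero that does not involve $z_0$.

(c) By Eq. (3.11) and the supermartingale convergence theorem [RoS71], with probability 1, $\|z_t\|_*^2$ converges and $\sum_t\gamma_t\|z_t\|_*^2<\infty$. The limit must be $0$.

(d) Let $z=r^M-r^\infty$. By Eq. (3.10) for $\bar F$ with $\gamma=1$,

$$\|z\|^2\le\|z\|_*^2-\|z-\bar Fz\|_*^2\le2C\|z\|\,\|\bar Fz\|.$$

We have $\bar Fz=E[W(\hat h-\hat Ar^\infty)]$. The result follows from Prop. 2 with $e=\bar g-D\Phi r^\infty$ and $R=\chi\sqrt\kappa\,\bar e$, since $\beta\le\kappa/M$. **Q.E.D.**

The second condition in Eq. (3.1) is mild. For any fixed problem we may take $\chi=O(M)$, because $M\hat B$ dominates the sum of $\Phi'\Phi$ over the distinct trajectories in the batch, and has the same range. Thus Prop. 4 applies for all large $M$, and $r^M=r^\infty+O(1/M)$.

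If the features are integer vectors of norm at most $R$, as in tetris, the product of the nonzero eigenvalues of $M\hat B$ is a positive integer. We may then take $\chi=(MNR^2)^K$, so that $\log\chi$ grows only logarithmically with $N$.

## 4. DIVERGENCE BELOW THE CRITICAL NUMBER

We now show that $c\tau$ cannot be improved. The construction uses Gram matrices with the eigenvalues $1/2$ and $\kappa$, at which the first term on the right of Eq. (2.5) vanishes. It also uses an error that is nearly extremal in Prop. 1(b).

**Proposition 5:** Let $\lambda\in[0,1)$, $\kappa>1$, and $\eta\in(0,1)$. There is an integer $K$, depending only on $\kappa$, such that the following holds for all sufficiently large $N$. There is a problem with $K$ features and zero costs, in which every trajectory has $N$ transitions and satisfies

$$\tfrac12B\preceq\Phi'\Phi\preceq\kappa B,$$

and there is a nonempty open cone $\mathcal C\subset\Re^K$, such that whenever $M\le(1-\eta)c\tau$, $\sum_t\gamma_t=\infty$, and $r_0\in\mathcal C$, we have

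$$\liminf_{t\to\infty}\frac{\log\|r_t\|}{\gamma_0+\cdots+\gamma_{t-1}}>0\qquad\text{with probability 1}.$$

If the costs are changed arbitrarily, then under the same conditions on $M$ and $\gamma_t$, the sequence $r_t$ is unbounded with probability 1 for almost every $r_0\in\Re^K$.

**Proof:** Fix an integer $q\ge\max\{2\kappa,\,1/(\kappa-1)\}$, and let $K=q+1$. All asymptotic statements refer to $N\to\infty$ and are uniform over $M$ and over the batches.

*Choice of vectors.* We construct orthonormal vectors $v,w,u_1,\ldots,u_q,z_1,\ldots,z_q$ in $\Re^N$ with two properties. The first is

$$Dv=\delta v+\omega w,\qquad \delta>0,\quad \omega\to0,\quad \omega/\delta\sim\tau. \tag{4.1}$$

The second is that, for any two vectors $y,\tilde y$ from the list,

$$y'D\tilde y\to\begin{cases}1&\text{if }y=\tilde y=z_l\text{ for some }l,\\0&\text{otherwise.}\end{cases} \tag{4.2}$$

Let $\theta=\pi/(N+1)$, $x_k=\sin k\theta$, $d=(I-S)x$, and $\tilde v=(1-\lambda)x+\lambda d$, so that $D\tilde v=d$. We have

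$$\|x\|^2=(N+1)/2,\qquad \|d\|\sim\theta\|x\|,\qquad \|\tilde v\|\sim(1-\lambda)\|x\|,\qquad x_1^2=O(\theta^2).$$

Let $v=\tilde v/\|\tilde v\|$ and $\delta=v'Dv$. Let $\omega$ and $w$ be the length and the direction of $Dv-\delta v$. By Eq. (2.1),

$$\delta\sim\frac{(1+\lambda)\theta^2}{2(1-\lambda)^2},\qquad \omega\sim\frac{\theta}{1-\lambda},$$

which proves Eq. (4.1).

Call a unit vector $u$, depending on $N$, *slow* if $\|(I-S)u\|\to0$. Then $v$ is slow. The components of $(I-S)d$ are $O(\theta^2)$, except for the last, which is $O(\theta)$. Hence $d/\|d\|$ is slow, and so is $w=d/\|d\|+o(1)$. Choose orthonormal $u_1,\ldots,u_q$, orthogonal to $v$ and $w$, in the span of the $q+2$ orthogonal vectors $(\sin jk\theta)_{k=1}^N$, $j=1,\ldots,q+2$. These too are slow.

For a slow vector $u$ we have $\|Du\|\to0$. Since $\|P\|\le1$, we also have $\|D'u\|^2\le2u'Du\to0$. Moreover, with $u(N+1)=0$,

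$$u(k)^2=\sum_{j=k}^N\big(u(j)^2-u(j+1)^2\big)\le2\|(I-S)u\|\to0.$$

Now take the coordinate vectors with indices $\lfloor lN/q\rfloor$, $l=1,\ldots,q$, and orthonormalize them against the preceding vectors to obtain $z_1,\ldots,z_q$. By the last estimate, this changes them by $o(1)$. The diagonal entries of $D$ equal 1, and its other entries decay geometrically away from the diagonal. This proves Eq. (4.2).

*The problem.* Let $f=(q-\kappa+\frac12)/(q-1)$. By the choice of $q$, we have $\frac12\le f\le\kappa$. Let

$$b_1=\sqrt{(\kappa-1)/2},\qquad b_2=\sqrt{\kappa/2-\epsilon^2},$$

where $\epsilon\in(0,\frac12]$ is fixed and small enough that $b_1b_2\ge(1-\eta/4)c$. For $j=1,\ldots,q$, let $\Psi_j$ be the $N\times q$ matrix whose $l$th column is

$$b_1v+b_2w+\epsilon z_j\quad\text{if }l=j,\qquad\qquad \sqrt{f-\epsilon^2}\,u_l+\epsilon z_l\quad\text{if }l\ne j.$$

The state space consists of $2q$ disjoint deterministic paths of $N$ states each, labeled $(j,\pm)$. The initial state is the first state of a path chosen uniformly. The features along the path $(j,\pm)$ are the rows of

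$$\Phi=[\,v,\ \pm\Psi_j\,].$$

Up to a permutation of coordinates, $\Phi'\Phi$ is block diagonal, with blocks

$$\begin{pmatrix}1&\pm b_1\\ \pm b_1&\kappa-\frac12\end{pmatrix}\qquad\text{and}\qquad fI.$$

The first block has eigenvalues $\frac12$ and $\kappa$. The choice of $f$ gives $B=I$, so $\frac12B\preceq\Phi'\Phi\preceq\kappa B$.

*The iteration matrix.* For a given batch, let $p_j$ be the sum, and $s_j$ the difference, of the relative frequencies of the paths $(j,+)$ and $(j,-)$. Then $\|s\|\le1$ and $E\|s\|^2=1/M$. We partition all matrices by separating the first coordinate from the others. We have

$$\hat B=\begin{pmatrix}1&b_1s'\\ b_1s&H\end{pmatrix},\qquad H=\mathrm{diag}\big((\kappa-\tfrac12)p_j+f(1-p_j)\big).$$

Let $\Sigma=H-b_1^2ss'$. Since $\Sigma^{-1}$ is a diagonal block of $\hat B^{-1}$, its eigenvalues lie in $[1/\kappa,2]$. By Eqs. (4.1) and (4.2),

$$\hat A_{11}=\delta,\qquad \hat A_{21}=(\delta b_1+\omega b_2)s,\qquad \hat A_{12}=\sum_js_jv'D\Psi_j=o(1)\|s\|,\qquad \hat A_{22}=\epsilon^2I+o(1).$$

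Solving $\hat BF=\hat A$, we obtain

$$\begin{aligned}F_{11}&=\delta-\omega b_1b_2\,s'\Sigma^{-1}s,&\qquad F_{12}&=\hat A_{12}-b_1s'F_{22}=O(\|s\|),\\ F_{21}&=\omega b_2\Sigma^{-1}s,&\qquad F_{22}&=\epsilon^2\Sigma^{-1}+o(1).\end{aligned} \tag{4.3}$$

Reversing all signs in the batch reverses $F_{12}$, so $E[F_{12}]=0$.

*An invariant cone.* Let $\epsilon_0=\epsilon^2/(2\kappa)$ and $\Lambda=4b_2/\epsilon_0$. Write $r_t=(a_t,y_t)$ with $a_t$ scalar, and let

$$\mathcal C=\{(a,y)\mid\|y\|<\Lambda\omega a\}.$$

Suppose that $r_t\in\mathcal C$. For large $N$, Eq. (4.3) gives $\|I-\gamma_tF_{22}\|\le1-\gamma_t\epsilon_0$ and $\|F_{21}\|\le2b_2\omega$. Hence

$$\|y_{t+1}\|<(1-\gamma_t\epsilon_0/2)\Lambda\omega a_t.$$

We also have $a_{t+1}=(1+\gamma_t\zeta_t)a_t$, where

$$\zeta_t=-F_{11}-F_{12}y_t/a_t,\qquad |\zeta_t|\le\delta+C_2\omega\|s\|,$$

and $C_2$ does not depend on $N$ or $M$. For large $N$ we have $|\zeta_t|\le\epsilon_0/2$, and it follows that $r_{t+1}\in\mathcal C$.

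*Growth within the cone.* We have $\Sigma^{-1}\succeq H^{-1}$ and $E[s_j^2\mid p_1,\ldots,p_q]=p_j/M$. Therefore

$$E[s'\Sigma^{-1}s]\ge\frac{k_M}{M},\qquad k_M=\sum_jE\Big[\frac{p_j}{H_{jj}}\Big].$$

The numbers $k_M$ do not depend on $N$. They satisfy $k_M\ge1/\kappa$, and $k_M\to1$ as $M\to\infty$ by the law of large numbers. Using $E[F_{12}]=0$, we obtain

$$E[\zeta_t-\zeta_t^2\mid r_0,\ldots,r_t]\ge\frac\omega M\Big(b_1b_2k_M-2C_2^2\omega-(1+2\delta)\frac{M\delta}{\omega}\Big). \tag{4.4}$$

Choose $M_0$ such that $k_M\ge1-\eta/4$ for all $M\ge M_0$. If $M_0\le M\le(1-\eta)c\tau$, then by Eq. (4.1) the expression in parentheses is at least $\eta c/2-o(1)$. If $M<M_0$, it is at least $b_1b_2/\kappa-o(1)$. Thus, for large $N$, the right-hand side of Eq. (4.4) is positive for all $M\le(1-\eta)c\tau$.

Since $|\zeta_t|\le\frac12$, we have

$$\log a_{t+1}-\log a_t\ge\gamma_t(\zeta_t-\zeta_t^2).$$

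Let $\Gamma_t=\gamma_0+\cdots+\gamma_t$. The variables $\zeta_t-\zeta_t^2$ are bounded, and $\sum_t\gamma_t^2/\Gamma_t^2<\infty$. By the martingale convergence theorem and Kronecker's lemma, the sum of the first $t+1$ terms $\gamma_k(\zeta_k-\zeta_k^2)$ differs from the sum of their conditional means by $o(\Gamma_t)$, with probability 1. Together with Eq. (4.4), this proves the first assertion.

Finally, consider arbitrary costs and a given sequence of batches. The set of $r_0$ for which $r_t$ is bounded is an affine subspace or is empty. The difference of two solutions is a solution for zero costs, so with probability 1 this set is not all of $\Re^K$. The last assertion follows from Fubini's theorem. **Q.E.D.**

Propositions 4 and 5 together determine the critical number.

**Proposition 6:** Fix $\lambda\in[0,1)$, $\kappa>1$, a stepsize sequence with $\sum_t\gamma_t=\infty$, and scalars $C_N\to\infty$ with $C_N/N\to0$. Let $M^*(N)$ be the least integer such that, for every $M\ge M^*(N)$, the sequence $E\|r_t\|^2$ is bounded for all $r_0$ and all problems that satisfy Assumption 1 with $\log(K\chi)\le C_N$. Then

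$$\lim_{N\to\infty}\frac{M^*(N)}{N}=\frac{1-\lambda}{1+\lambda}\,\frac{\sqrt{\kappa(\kappa-1)}}{\pi}.$$

**Proof:** Fix $\eta\in(0,1)$. For large $N$, the first condition in Eq. (3.1) implies the second, so $M^*(N)\le\lceil(1+\eta)c\tau\rceil$. The problem of Prop. 5 has $\chi=2$ and a fixed $K$, so $M^*(N)>\lfloor(1-\eta)c\tau\rfloor$ for large $N$. We divide by $N$, and let first $N\to\infty$ and then $\eta\to0$. **Q.E.D.**

### Extension to Discounted Problems

Suppose now that costs are discounted by a factor $\alpha\in(0,1)$. The temporal differences become $g(i,j)+\alpha\phi(j)'r_t-\phi(i)'r_t$, and $\lambda^{s-k}$ is replaced by $(\alpha\lambda)^{s-k}$ in Eq. (1.1). This amounts to replacing $S$ by $\alpha S$. We still assume that trajectories terminate within $N$ stages, but the bound no longer involves $N$.

**Proposition 7:** In the discounted case, let

$$\tau=1+\sqrt{\frac{1-\lambda}{(1+\lambda)(1-\alpha^2)}}.$$

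Then Prop. 4 holds as stated, for every $N$. Proposition 5 holds for all $\alpha$ sufficiently close to 1, with a suitable $N$ that depends on $\alpha$ and $\lambda$.

**Proof:** Proposition 1(a) remains valid, with $\ell=(1-\alpha^2)\|x\|^2+\alpha^2x_1^2$. In particular, $A+A'$ is positive definite. In the proof of Prop. 4, only Eq. (3.7) needs a new argument. Let

$$X_0=\sum E\|(I-\alpha\lambda S)^{-1}v_t\|^2,\qquad X_1=\sum E\|Dv_t\|^2.$$

Since $\sigma(r)^2=E\|D\Phi r\|^2-\|Ar\|^2$, we have $Z\le X_1$. By Prop. 1(a) and Eq. (3.3),

$$Y\ge Z+\lambda X_1+(1-\lambda)(1-\alpha^2)X_0,\qquad \sqrt V\le(1-\lambda)\sqrt{X_0}+\lambda\sqrt{X_1}.$$

The first inequality implies that $Z\le Y$, and that

$$Y\ge2\sqrt{(1-\lambda^2)(1-\alpha^2)X_0Z},\qquad Y\ge2\lambda\sqrt{X_1Z}.$$

Combined with the second inequality, these give $2\sqrt{VZ}\le\tau Y$. The same two inequalities give

$$\sqrt V\le\Big(\sqrt{\frac{1-\lambda}{1-\alpha^2}}+1\Big)\sqrt Y\le\tau\sqrt{2Y}.$$

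Since $Y\le U$, Eq. (3.7) follows.

For Prop. 5, let $\alpha\to1$ and take $N+1=\lceil\pi/\sqrt{\nu(1-\alpha^2)}\,\rceil$, so that $\theta^2\sim\nu(1-\alpha^2)$. We use the same construction with $d=(I-\alpha S)x$. This changes $d$ by $O(\theta^2\|x\|)$, so the same vectors are slow and Eq. (4.2) still holds. Now $\nu\ell\sim\theta^2\|x\|^2$, and Eq. (2.1) gives

$$\delta\sim\frac{(1+\lambda)\theta^2}{(1-\lambda)^2},\qquad \omega\sim\frac\theta{1-\lambda},\qquad \frac\omega\delta\sim\frac\nu\theta\sim\tau.$$

Thus Eq. (4.1) holds as well. The rest of the proof uses only Eqs. (4.1) and (4.2). **Q.E.D.**

### Discussion

The parameter λ was introduced in [BeI96] as a way of reducing the variance of the cost samples. Our results show that this reduction has a price. Decreasing λ increases the worst-case number of trajectories needed for stability, in proportion to $(1-\lambda)/(1+\lambda)$, and diminishing the stepsize does not lower this number.

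The instability is due to using the same batch for $\hat B$ and for $\hat A$. Suppose that $\hat B_t^+$ in Eq. (1.3) is replaced by the pseudoinverse obtained from a second, independent batch. Its mean $\bar W$ is positive definite. With $z=r_t-r^\infty$, the conditional mean increment of $z'\bar W^{-1}z$ is then

$$-2\gamma_tz'Az+O(\gamma_t^2)(1+\|z\|^2).$$

The usual supermartingale argument for TD(λ) therefore gives $r_t\to r^\infty$ with probability 1, for every $M\ge1$, under the stepsize conditions of Prop. 4(c).

We finally note the limits of the analysis. The policy is fixed, and the trajectories have bounded length, as in the truncated horizon formulation of tetris in [BeI96]. The critical number is a worst case over problems and architectures. The architecture of Prop. 5, unlike that of Prop. 3, has no constant offset. We make no claim that the instability occurred in the tetris experiments.
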